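# Bias Correction as the POT Second-order Parameter Reaches Zero

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bias correction for the stable tail dependence function relies on a strictly negative Peaks-Over-Threshold (POT) second-order parameter $\rho$, and it breaks down as $\rho$ approaches zero. This paper determines how much of the breakdown is unavoidable when the bias has a convergent expansion in powers of an unknown rate function. Up to a factor $n^{o(1)}$, the minimax rate near $\rho=0$ is $\min(n^{-1/2}/|\rho|,\,n^{-1/4})$, although at $\rho=0$ the bias itself decays only logarithmically. The exponents are also determined when the expansion has a polynomial remainder, and at every order of degeneracy. A single rank-based estimator attains all these rates without knowing $\rho$, the rate function, or the remainder. It also estimates joint exceedance probabilities at all thresholds simultaneously, uniformly across the transition from asymptotic dependence to asymptotic independence.

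## 1 Introduction

A limit that is approached slowly is hard to locate, and extremal dependence often approaches its limit slowly. Let $\mathbf X_1,\dots,\mathbf X_n$ be i.i.d. vectors in $\mathbb R^d$, $d\ge2$, with distribution function $F$ and continuous margins $F_j$. Put $U_i^{(j)}=1-F_j(X_i^{(j)})$ and

$$\Lambda_t(\mathbf x)=t\,\mathbb P\big(U_1^{(j)}\le x_j/t\text{ for some }j\big).$$

**Assumption 1.1 (First-order condition).** As $t\to\infty$, $\Lambda_t$ converges locally uniformly on $[0,\infty)^d$ to a function $L$, the stable tail dependence function.

**Assumption 1.2 (Second-order condition).** For some positive $\alpha(t)\to0$, $(\Lambda_t-L)/\alpha(t)$ converges locally uniformly to a non-null function $M$.

Under these assumptions $\alpha$ is regularly varying with some index $\rho\le0$, $L(a\mathbf x)=aL(\mathbf x)$, and $M(a\mathbf x)=a^{1-\rho}M(\mathbf x)$; see Fougères et al. (2015, Remarks 1 and 3). For real $k\in[1,n]$ and $\mathbf x\in[0,1]^d$, the estimator of Huang (1992) is

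$$\widehat L_k(\mathbf x)=\frac1k\#\big\{i:\text{ for some }j,\ X_i^{(j)}\text{ is among the }\lfloor kx_j\rfloor\text{ largest values in coordinate }j\big\}.$$

It estimates $\Lambda_{n/k}$, so its bias has order $\alpha(n/k)$.

The corrections of Fougères et al. (2015), Beirlant et al. (2016) and Goegebeur et al. (2017) assume $\rho<0$. Zou (2022) observes that a correction can explode when the estimate of $\rho$ is near zero, and proposes a penalty that keeps the estimate away from zero. That theory again requires $\rho$ to lie in a compact subset of $(-\infty,0)$. So does the recent analysis of the tail index by Zhou (2026), in which the efficient standard deviation carries the divergent factor $(1-\rho)^2/\rho^2$.

This leaves open what can be done when the *true* $\rho$ is zero or close to it. The case matters: in the model of Huser and Wadsworth (2019), $\rho$ reaches zero exactly where asymptotic dependence turns into asymptotic independence. At $\rho=0$ the function $\alpha$ is slowly varying. Every fixed combination of the $\widehat L_{ka}$ with weights summing to one then retains the whole leading bias.

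We answer the question when the second-order expansion continues as a convergent series in $\alpha(t)$, up to a remainder $O(t^{-\omega})$. Write

$$\kappa=\frac{\omega}{1+2\omega},\qquad r_n(\rho)=\frac{n^{-\kappa}}{|\rho|+n^{-\kappa/2}},\tag{1.1}$$

with $\omega=\infty$ and $\kappa=1/2$ when there is no remainder. The following statements hold up to factors $n^{o(1)}$.

* If $\rho=0$, then necessarily $\alpha(t)\sim c(\log t)^{-1/(q-1)}$ for an integer $q\ge2$. The optimal rate for $L$ is $n^{-\kappa/q}$.
* Through the generic transition, where $q=2$, the minimax rate is $r_n(\rho)$, uniformly up to and including $\rho=0$.
* At the boundary between the two dependence classes, joint exceedance probabilities can be estimated with vanishing relative error for $\log t$ up to $n^{\kappa/2}$, and no further.

To our knowledge, neither a polynomial rate for $L$ at $\rho=0$ nor a minimax rate uniform in $\rho$ has appeared in the literature.

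The method rests on the identity

$$\Lambda_{2t}(\mathbf x)=2\Lambda_t(\mathbf x/2).\tag{1.2}$$

It forces $\Lambda_{2t}(\mathbf x_0)$ to be an analytic function of $\Lambda_t(\mathbf x_0)$, up to the remainder, and $L(\mathbf x_0)$ is a fixed point of that function. We therefore regress $\widehat L_{k/2}$ on $\widehat L_k$, whereas Zou (2022) regresses $\widehat L_k$ on a power of $k$. The function can be learned with accuracy $n^{-\kappa}$ whatever $\rho$ is. Solving $|\rho|v+v^2=n^{-\kappa}$ for the displacement $v$ of its fixed point explains (1.1).

Several ingredients have precedents. A linear fit gives Aitken's $\Delta^2$ rule, which underlies Equation (17) of Fougères et al. (2015). Following a quantity through its map under a doubling of scale is the step scaling of Lüscher et al. (1991). Acceleration of noiseless sequences near a non-hyperbolic fixed point is classical (e.g., Graça, 2002), but standard accelerators are unstable on logarithmic sequences (Sidi, 2003). Polynomial extrapolation of noisy analytic functions is studied by Demanet and Townsend (2019), and our threshold choice is in the spirit of Lepski (1990). The fourth root has the same source as in finite mixtures (Chen, 1995), namely a double zero.

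Section 2 constructs the estimator and states the upper and lower bounds. Section 3 treats two random scale models. All proofs are in the Appendix.

## 2 Methodology

### 2.1 Preliminaries

Fix a point $\mathbf x_0$ and a set $\mathcal X\subset[0,1]^d$ containing $\mathbf x_0$ and $\mathbf x_0/2$. Typically $\mathcal X$ is a compact subset of $(0,1]^d$. We use the convention $t^{-\infty}=0$.

**Assumption 2.1 (All-order condition).** We have $M(\mathbf x_0)\neq0$. There are $\omega\in(0,\infty]$, $B<\infty$, and functions $M_1=M,M_2,\dots$ with $|M_j|\le B^j$ on $\mathcal X$, such that

$$\sup_{\mathbf x\in\mathcal X}\Big|\Lambda_t(\mathbf x)-L(\mathbf x)-\sum_{j\ge1}\alpha(t)^jM_j(\mathbf x)\Big|=O(t^{-\omega}).$$

*Remark 2.1.* The assumption prescribes no form for $\alpha$ and no smoothness in $\mathbf x$. It covers the setting of Fougères et al. (2015) and Zou (2022). Indeed, their third-order condition with indices $\rho,\rho'<0$ gives the expansion with $M_j=0$ for $j\geq2$ and any $\omega<|\rho+\rho'|$.

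For uniform statements, it is convenient to use the bias at $\mathbf x_0$ as the expansion variable.

**Definition 2.1.** Let $A\ge1$ and $t_0\ge3$. Consider a function $D$ on $[t_0,\infty)$, of constant sign and with $0<|D|\le1/(2A)$, and a series

$$\Psi(v,\mathbf x)=L(\mathbf x)+\sum_{j\ge1}\psi_j(\mathbf x)v^j,\qquad|\psi_j|\le A^j\text{ on }\mathcal X,\qquad\Psi(v,\mathbf x_0)=L(\mathbf x_0)+v.$$

Define the *homogeneity defect*

$$f(v)=\Psi(v,\mathbf x_0)-2\Psi(v,\mathbf x_0/2)=\sum_{j\ge1}f_jv^j.$$

The class $\mathcal F(\omega,A,t_0)$ consists of the $F$ satisfying Assumption 1.1 for which some such $D$ and $\Psi$ obey, for all $t'\ge t\ge t_0$ and $\mathbf x\in\mathcal X$,

* **(F1)** $|\Lambda_t(\mathbf x)-\Psi(D(t),\mathbf x)|\le At^{-\omega}$;
* **(F2)** $|D(2t)|\le\{1-1/(A\log t)\}|D(t)|$ and $|D(t')|\le A|D(t)|$;
* **(F3)** $f_1=1-2^\rho$ for some $\rho\in[-A,0]$.

The subclass $\mathcal F_2(\omega,A,t_0)$ requires in addition that $\max\{f_1,\operatorname{sign}(D)f_2\}\ge1/A$.

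If $F$ has several such representations, the results below hold for each. By (1.2) and (F1),

$$|D(2t)-D(t)+f(D(t))|\le3At^{-\omega}.\tag{2.1}$$

**Proposition 2.1.** *Under Assumptions 1.1, 1.2 and 2.1, $F\in\mathcal F(\omega,A,t_0)$ for some $A,t_0$, with the second-order parameter as $\rho$ in (F3). The function $f$ has a zero of finite order $q$ at the origin. If $\rho<0$, then $q=1$. If $\rho=0$, then $q\ge2$ and*

$$\alpha(t)\sim c\,(\log t)^{-1/(q-1)}\quad\text{for some }c>0.$$

*If $q\le2$, then $F\in\mathcal F_2(\omega,A,t_0)$ for some $A,t_0$.*

### 2.2 Fixed-point estimator of $L$ and $\rho$

**Assumption 2.2 (Speed of the tuning sequences).** The integer $m=m_n$, the power of two $w=w_n$, and $Q=Q_n$ satisfy

$$\frac{m\log\log n}{\log n}\to\infty,\qquad\frac{m\log Q}{\log n}\to0,\qquad\frac{\log w}{\log n}\to0,\qquad\frac{Q\log w}{\log n}\to\infty.$$

This assumption does not involve $F$ and is in force from now on. One choice is $m=\lceil\log n/\sqrt{\log\log n}\rceil$, $w=2^{\lceil\log n/\log\log n\rceil}$ and $Q=(\log\log n)^2$. Put

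$$Y_i=\widehat L_i(\mathbf x_0),\qquad\sigma_i=(\log n)^2/\sqrt i.$$

**Definition 2.2 (Fixed-point estimator).** A *fit* consists of a number $\ell$ and polynomials $P(\cdot,\mathbf x)$, $\mathbf x\in\mathcal X$, of degree at most $m$, with $P(y,\mathbf x_0)=y$. Write $G=2P(\cdot,\mathbf x_0/2)$. The fit is *admissible up to $k$* if, for all $\mathbf x\in\mathcal X$ and all integers $i\in[w,k]$,

* **(C1)** $|\widehat L_i(\mathbf x)-P(Y_i,\mathbf x)|\le\sigma_i$;
* **(C2)** $G(\ell)=\ell$ and $G'(\ell)\le1$;
* **(C3)** $|\widehat L_i(\mathbf x)-P(\ell,\mathbf x)|\le Q\,(|Y_i-Y_{i/w}|+\sigma_{i/w})$.

Let $\hat k$ be the largest integer in $[w,n]$ up to which some fit is admissible. Take any such fit, or an arbitrary fit if there is none, and set

$$\widehat L^{\rm fp}(\mathbf x)=P(\ell,\mathbf x),\qquad\hat\rho^{\rm fp}=\log_2G'(\ell),$$

with $\hat\rho^{\rm fp}=-\infty$ if $G'(\ell)\le0$.

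*Remark 2.2.* Condition (C3) plays the role of the penalty in Zou (2022). It limits the correction to a multiple of the drift seen in the data, but it allows $\hat\rho^{\rm fp}=0$. For fixed $\ell$, all constraints are linear in the coefficients and separate over $\mathbf x$. The bounds below hold on one measurable event, for every choice of the fit.

**Theorem 2.1 (Polynomial rates for every $\rho\le0$).** *Suppose that Assumptions 1.1, 1.2 and 2.1 hold, and let $q$ be as in Proposition 2.1. For every $\gamma>0$ and all large $n$, with probability at least $1-1/n$,*

$$\sup_{\mathbf x\in\mathcal X}|\widehat L^{\rm fp}(\mathbf x)-L(\mathbf x)|\le n^{-\kappa/q+\gamma},\qquad
|\hat\rho^{\rm fp}-\rho|\le\begin{cases}n^{-\kappa(1+\rho/\omega)+\gamma},&-\omega<\rho<0,\\ n^{-\kappa/2+\gamma},&\rho=0.\end{cases}$$

In the setting of Remark 2.1, the exponent for $L$ is the supremum of those allowed by Fougères et al. (2015, Remark 6). Here it is reached without knowing $\rho$ or $\rho'$.

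### 2.3 Estimation of $L$ uniformly in $\rho$ and in the threshold

The same fit estimates $\Lambda_t(\mathbf x_0)$ for every $t\ge1$. Write $t=2^Nt'$ with $t'\in[1,2)$, and put $i_j=n/(2^jt')$. Let $\Pi_j$ be the projection onto $[Y_{i_j}-\sigma_{i_j},Y_{i_j}+\sigma_{i_j}]$ if $i_j\ge1$, and the identity otherwise. Define

$$\xi_0=Y_{i_0},\qquad\xi_{j+1}=\Pi_{j+1}\big(\operatorname{median}\{\xi_j,G(\xi_j),\ell\}\big),\qquad\widehat\Lambda_t=\xi_N.\tag{2.2}$$

**Theorem 2.2 (Uniform rate).** *Fix $\omega,A,t_0$ and $\gamma>0$. There is $n_0$ such that, for all $n\ge n_0$ and all $F\in\mathcal F_2(\omega,A,t_0)$, with probability at least $1-1/n$,*

$$\sup_{\mathbf x\in\mathcal X}|\widehat L^{\rm fp}(\mathbf x)-L(\mathbf x)|+\sup_{t\ge1}|\widehat\Lambda_t-\Lambda_t(\mathbf x_0)|\le n^\gamma r_n(\rho).$$

For $d=2$ and $\mathbf x_0=(1,1)$, let

$$\chi(t)=t\,\mathbb P(U_1^{(1)}\le1/t,\ U_1^{(2)}\le1/t)=2-\Lambda_t(\mathbf x_0).$$

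Asymptotic independence means $\chi(\infty)=0$. Applying Theorem 2.2 with $\gamma/2$ gives the following.

**Corollary 2.1.** *Let $\hat\chi(t)=2-\widehat\Lambda_t$. Uniformly over $\mathcal F_2(\omega,A,t_0)$,*

$$\sup\big\{|\hat\chi(t)/\chi(t)-1|:\ t\geq1,\ \chi(t)\ge n^\gamma r_n(\rho)\big\}\to0\quad\text{in probability}.$$

No choice between the two dependence classes is needed.

### 2.4 Lower bounds

Call $F_n$ and $F_n'$ *indistinguishable* if the total variation distance between their $n$-fold products tends to zero. If a parameter differs by $s_n$ between them, then under one of the two, every estimator errs by at least $s_n/2$ with probability at least $1/2-o(1)$.

**Theorem 2.3 (Optimality).** *Let $\mathbf x_0=(1,\dots,1)$, let $\mathcal X$ be compact in $(0,1]^d$, and fix $\omega\in(0,\infty]$ and an integer $q\ge2$. There are $A,t_0$ for which the following hold for large $n$.*

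*(a) For every sequence $\rho_n\in[-1/4,0]$, there are indistinguishable $F_n,F_n'\in\mathcal F_2(\omega,A,t_0)$ with second-order parameters $\rho_n$ and $\rho_n+O(n^{-\kappa/2})$. Both $L(\mathbf x_0)$ and $\rho$ differ between them by at least $r_n(\rho_n)/(\log n)^2$.*

*(b) If $d=2$ and $\rho_n=0$, the pair in (a) can be chosen so that $F_n$ has $\chi(t)=1/(4+\log t)$ for $t\geq2$, while $F_n'$ is asymptotically dependent. Under $F_n'$, $\chi(t)$ is at least twice as large whenever $\log t\ge2n^{\kappa/2}\log n$.*

*(c) There are a fixed $F$ satisfying the assumptions of Theorem 2.1 with order $q$, and $F_n'$ indistinguishable from $F$, all in $\mathcal F(\omega,A,t_0)$, whose values of $L(\mathbf x_0)$ differ by at least $n^{-\kappa/q}/\log n$.*

*(d) Fix $p\ge1$ and replace $At^{-\omega}$ in (F1) by $A|D(t)|^p$. The resulting class $\mathcal F_2$ contains indistinguishable pairs whose values of $L(\mathbf x_0)$ differ by at least $(\log n)^{-1-p/2}$.*

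All these distributions have uniform margins, so the bounds persist when the margins are known.

Parts (a) and (c) show that the exponents for $L$ in Theorems 2.2 and 2.1 are sharp. Part (b) does the same for the range of $t$ in Corollary 2.1 at the boundary. Part (d) explains Assumption 2.1: no finite number of terms in the expansion yields a uniform polynomial rate at $\rho=0$. It is a statistical relative of the non-acceleration theorem of Delahaye and Germain-Bonne (1982).

## 3 Examples

### 3.1 Data Generating Processes

Let $d=2$, $\mathbf x_0=(1,1)$ and $\mathcal X=\{\mathbf x_0,\mathbf x_0/2\}$. Write $V_\wedge=\min(V_1,V_2)$.

**Huser–Wadsworth model.** On the logarithmic scale, $X^{(j)}=E/\lambda+V_j$. The variables $E,V_1,V_2$ are standard exponential, $E$ is independent of $(V_1,V_2)$, and $\mathbb P(V_\wedge>v)\le C_Ve^{-\zeta v}$ for some $\zeta>1$. The copula of $(V_1,V_2)$ is otherwise arbitrary.

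**Log-gamma scale model.** Here $X^{(j)}=\Gamma+V_j$, where $\Gamma$ is Gamma$(2,1)$ and independent of the bounded, identically distributed $V_1,V_2$. Put $a_0=\mathbb Ee^{V_1}$ and $b_0=\mathbb E[V_1e^{V_1}]/a_0$. Define $a_1,b_1$ in the same way from $V_\wedge$, and suppose that $b_0\ne b_1$.

### 3.2 Result

**Proposition 3.1.** *(a) Let $0<\omega<\zeta-1$. For all $\lambda$ in a neighbourhood of $1$, the Huser–Wadsworth models belong to one class $\mathcal F_2(\omega,A,t_0)$, with*

$$\rho=-\frac{|\lambda-1|}{\min(\lambda,1)},\qquad\chi(\infty)=(1-\lambda)_+\,\mathbb Ee^{\lambda V_\wedge}.$$

*(b) The log-gamma scale model belongs to some $\mathcal F_2(\infty,A,t_0)$, with $\rho=0$ and $\chi(\infty)=a_1/a_0>0$.*

In the second model, and in the first at $\lambda=1$, the bias $\Lambda_{n/k}(\mathbf x_0)-L(\mathbf x_0)$ has order at least $1/\log n$ for every intermediate sequence $k$. The fixed-point estimator has error $n^{-1/4+o(1)}$ in the second model. In the first, with independent $V_1,V_2$, its error is at most $n^{-1/6+o(1)}$ along every sequence $\lambda_n\to1$.

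These are statements about exponents. The $o(1)$ terms decay slowly, and we make no claim about performance in moderate samples.

## A Technical Proofs

Below, $C$ and $c$ are positive constants that may change from line to line. In statements about a class, these constants, the $o(1)$ terms, and the meaning of "large $n$" are uniform over the class.

**Proof of Proposition 2.1.** The function $\phi(a)=\sum_jM_j(\mathbf x_0)a^j$ has $\phi'(0)\ne0$, so it has an analytic inverse near zero. Set

$$D(t)=\phi(\alpha(t)),\qquad\Psi(v,\mathbf x)=L(\mathbf x)+\sum_jM_j(\mathbf x)\{\phi^{-1}(v)\}^j.$$

The functions $\Psi(\cdot,\mathbf x)$ are analytic and uniformly bounded on a common disc. Cauchy's estimates give $|\psi_j|\le A^j$, and (F1) holds for large $A$ and $t_0$. Since $\psi_1=M/M(\mathbf x_0)$, homogeneity gives $f_1=1-2^\rho$. Moreover, $D(t)\sim M(\mathbf x_0)\alpha(t)\sim\Lambda_t(\mathbf x_0)-L(\mathbf x_0)$, and the last function is continuous.

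If $\rho<0$, then $q=1$. Condition (F2) follows from $D(2t)/D(t)\to2^\rho$ and Potter's bounds.

Let $\rho=0$. By slow variation, $t^{-\omega}=o(|D(t)|^j)$ for every $j$. If $f$ vanished identically, summing (2.1) along $t,2t,4t,\dots$ would give $D(t)=O(t^{-\omega})$, a contradiction. So $f$ has a zero of finite order $q\ge2$, and

$$D(2t)=D(t)\{1-(f_q+o(1))D(t)^{q-1}\}.$$

It follows that $D(2t)^{1-q}-D(t)^{1-q}\to(q-1)f_q$. As $D^{1-q}$ is bounded on $[T,2T]$ for large $T$, summation yields

$$D(t)^{1-q}\sim(q-1)f_q\log_2t.$$

This proves the formula for $\alpha$. It also gives $D(2t)/D(t)=1-(1+o(1))/\{(q-1)\log_2t\}$, and (F2) follows. For $q=2$ it shows that $D$ and $f_2$ have the same sign. ∎

**Lemma A.1** (cf. Goix et al., 2015)**.** *For $n\geq3$ there is an event $\Omega_n$ of probability at least $1-1/n$ on which there are no ties and*

$$|\widehat L_k(\mathbf x)-\Lambda_{n/k}(\mathbf x)|\le C\log n/\sqrt k$$

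*for all real $k\in[1,n]$ and $\mathbf x\in[0,1]^d$. The constant depends only on $d$.*

**Proof.** Let $N(\mathbf u)=\#\{i:U_i^{(j)}\le u_j\text{ for some }j\}$ and $\pi(\mathbf u)=\mathbb EN(\mathbf u)/n$. Apply Bernstein's inequality and a union bound over $\{0,1/n,\dots,1\}^d$. With probability at least $1-1/n$,

$$|N(\mathbf u)-n\pi(\mathbf u)|\le C\big(\sqrt{n\|\mathbf u\|_\infty\log n}+\log n\big)\tag{A.1}$$

on this grid. The bound extends to $[0,1]^d$, because $N$ is monotone and $|\pi(\mathbf u)-\pi(\mathbf u')|\le\|\mathbf u-\mathbf u'\|_1$.

Let $\hat u_j$ be the $\lfloor kx_j\rfloor$-th smallest of the $U_i^{(j)}$, and zero if $kx_j<1$. Then $k\widehat L_k(\mathbf x)=N(\hat{\mathbf u})$. At the point $\hat u_j\mathbf e_j$ of the $j$-th axis, (A.1) gives first $n\hat u_j\le C(k+\log n)$, and then $|n\hat u_j-kx_j|\le C\sqrt k\log n$. Now apply (A.1) at $\hat{\mathbf u}$, and use the Lipschitz bound together with $k\Lambda_{n/k}(\mathbf x)=n\pi(k\mathbf x/n)$. ∎

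In the upper bounds we may assume $\omega<\infty$, since the case $\omega=\infty$ follows by taking $\omega$ large. Let $k_*$ be the largest power of two not exceeding $n^{2\kappa}$, and put

$$\sigma_*=\sigma_{k_*/w},\qquad\varepsilon=Q^{2m}\sigma_*,\qquad D_*=D(n/k_*).$$

Assumption 2.2 implies

$$Q\to\infty,\qquad Q=(\log n)^{o(1)},\qquad\sigma_w\to0,\qquad n^{-\kappa}\le\varepsilon\le n^{-\kappa+o(1)}.$$

For the selected fit, put $u=\ell-L(\mathbf x_0)$ and $R=\max(|u|,|D_*|)$. Primes on $P$ and $\Psi$ denote derivatives in the first argument.

We use two classical facts (Borwein and Erdélyi, 1995, Section 5.1). Let $H$ be a polynomial of degree at most $m$, let $J$ be an interval of length $\Delta$, and write $\|H\|_J=\sup_J|H|$.

* *Markov's inequality:* $\|H'\|_J\le2m^2\|H\|_J/\Delta$.
* *Chebyshev's inequality:* $|H(v)|\le(4K)^m\|H\|_J$ if $v$ is within $K\Delta$ of the midpoint of $J$, where $K\ge1$.

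**Lemma A.2.** *For large $n$ and all $F\in\mathcal F(\omega,A,t_0)$, on $\Omega_n$ we have $R\le(\log n)^{-c}$ and*

$$\sup_{\mathbf x\in\mathcal X}|\widehat L^{\rm fp}(\mathbf x)-\Psi(u,\mathbf x)|\le\varepsilon,\qquad|f(u)|\le2\varepsilon.\tag{A.2}$$

*If $R>\varepsilon$, then in addition, for all $\mathbf x\in\mathcal X$,*

$$\sup_{|v|\le(A+1)R}|P(L(\mathbf x_0)+v,\mathbf x)-\Psi(v,\mathbf x)|\le\varepsilon,\qquad|P'(\ell,\mathbf x)-\Psi'(u,\mathbf x)|\le\varepsilon/R.\tag{A.3}$$

**Proof.** *Step 1: preliminary bounds.* Write $D_i=D(n/i)$ and $v_i=Y_i-L(\mathbf x_0)$. For $1\le i\le k_*$ we have $(n/i)^{-\omega}\le i^{-1/2}$. Hence (F1) and Lemma A.1 give

$$|\widehat L_i(\mathbf x)-\Psi(D_i,\mathbf x)|\le C\sigma_i/\log n,\qquad|v_i-D_i|\le C\sigma_i/\log n.\tag{A.4}$$

Iterating (F2) gives $|D(t)|\le C(\log t)^{-c}$. So $|D_i|\le C(\log n)^{-c}$ for $i\le k_*$.

For $w\le i\le k_*$, applying (F2) $\log_2w$ times gives $|D_i-D_{i/w}|\ge c|D_i|\log w/\log n$. By (A.4),

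$$|D_i|\le C\frac{\log n}{\log w}\big(|Y_i-Y_{i/w}|+\sigma_{i/w}\big).\tag{A.5}$$

Let $\Psi_m$ be the Taylor polynomial of $\Psi$ of degree $m$. Since $m\log\log n/\log n\to\infty$, for any fixed $C,c$ and large $n$,

$$|\Psi-\Psi_m|+|\Psi'-\Psi_m'|\le1/n\quad\text{on }|v|\le C(\log n)^{-c}.\tag{A.6}$$

*Step 2: the truth is admissible up to $k_*$.* Consider the fit with fixed point $L(\mathbf x_0)$ and polynomials $\Psi_m(y-L(\mathbf x_0),\mathbf x)$.

For $w\le i\le k_*$, both $v_i$ and $D_i$ lie in $[-1/(2A),1/(2A)]$, where $\Psi$ and $\Psi_m$ are $C$-Lipschitz. Thus (A.4) and (A.6) give (C1). Condition (C2) holds because $f(0)=0$ and $f_1\ge0$. Finally, $|\widehat L_i(\mathbf x)-L(\mathbf x)|\le C|D_i|+\sigma_i$, so (C3) follows from (A.5) and $Q\log w/\log n\to\infty$.

Therefore $\hat k\ge k_*$, and the selected fit is also admissible up to $k_*$.

*Step 3: localization.* Let $J$ be the interval with endpoints $v_{k_*}$ and $v_{k_*/w}$, and let $\Delta$ be its length. Use (C3) at $i=k_*$ for both fits, together with (A.5). This gives

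$$\max\Big\{R,\ |v_{k_*}|,\ \sup_{\mathcal X}|\widehat L^{\rm fp}-L|\Big\}\le2Q(\Delta+\sigma_*).\tag{A.7}$$

Since $\Delta\le|D_*|+\sigma_*$ and $Q=(\log n)^{o(1)}$, we obtain $R\le(\log n)^{-c}$.

If $\Delta\le4m^2\sigma_*$, the right side of (A.7) is $o(\varepsilon)$. Then $R\le\varepsilon$, and the first bound in (A.2) holds because $\Psi$ is Lipschitz.

*Step 4: extrapolation.* Suppose that $\Delta>4m^2\sigma_*$. Fix $\mathbf x$ and put

$$H(v)=P(L(\mathbf x_0)+v,\mathbf x)-\Psi_m(v,\mathbf x).$$

By (C1) for both fits, $|H(v_i)|\le2\sigma_*$ for all integers $i\in[k_*/w,k_*]$.

The count $iY_i$ increases by at most $d$ when $i$ increases by one, and $0\le Y_i\le d$. Thus $|v_{i+1}-v_i|\le d/(i+1)\le\sigma_*$ in this range. Every point of $J$ is therefore within $\sigma_*$ of one of these $v_i$ that lies in $J$. As in Ehlich and Zeller (1964), Markov's inequality gives

$$\|H\|_J\le2\sigma_*+\frac{2m^2\sigma_*}{\Delta}\|H\|_J,\qquad\text{so that}\qquad\|H\|_J\le4\sigma_*.$$

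By (A.7), every $v$ with $|v|\le(A+1)R$ is within $CQ\Delta$ of the midpoint of $J$. Chebyshev's inequality gives $|H(v)|\le4\sigma_*(CQ)^m$ for these $v$. Markov's inequality on $[-R,R]$ then gives $|H'(u)|\le4m^2\sigma_*(CQ)^m/R$.

Since $m^2(CQ)^m=o(Q^{2m})$, these bounds and (A.6) prove (A.3) and the first bound in (A.2).

In both cases, (C2) gives $f(u)=2\{P(\ell,\mathbf x_0/2)-\Psi(u,\mathbf x_0/2)\}$. This proves the second bound in (A.2). ∎

**Proof of Theorem 2.1.** Work on $\Omega_n$. By Lemma A.2, $u=o(1)$, so $|f(u)|\ge|f_q||u|^q/2$. Hence $|u|\le C\varepsilon^{1/q}$. The claim for $L$ follows from (A.2), which gives

$$\sup_{\mathcal X}|\widehat L^{\rm fp}-L|\le\varepsilon+C|u|.\tag{A.8}$$

By regular variation, $|D_*|=n^{\rho/(1+2\omega)+o(1)}$. If $\rho>-\omega$, then $\varepsilon/|D_*|=n^{-\kappa(1+\rho/\omega)+o(1)}\to0$, and in particular $R>\varepsilon$. By (A.3),

$$|G'(\ell)-2^\rho|\le2\varepsilon/|D_*|+|f'(u)-f_1|.$$

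The last term is $O(\varepsilon)$ if $q=1$, and $O(|u|^{q-1})=O(\sqrt\varepsilon)$ if $q\ge2$. Taking logarithms completes the proof. ∎

**Proof of Theorem 2.2.** Work on $\Omega_n$ and put $\delta=\varepsilon/(f_1+\sqrt\varepsilon)$. Since $c|\rho|\le f_1\le1-2^{-A}$,

$$\delta\le n^{o(1)}r_n(\rho),\qquad\varepsilon\le2\delta,\qquad\delta(f_1+\delta)\ge\varepsilon/4.\tag{A.9}$$

We may assume $D>0$. Otherwise, change the sign of all deviations from $L(\mathbf x_0)$ and replace $f(v)$ by $-f(-v)$.

*Step 1: the limit.* We show that $|u|\le C\delta$. This is clear if $|u|\le\varepsilon$. If $f_1\ge1/A$, it follows from (A.2) and $u=o(1)$. So suppose that $|u|>\varepsilon$ and $f_2\ge1/A$. Then

$$f(u)=f_1u+(1+o(1))f_2u^2,\qquad uf'(u)-f(u)=(1+o(1))f_2u^2.$$

If $u>0$, the first identity and (A.2) give $f_1|u|+u^2\le C\varepsilon$.

If $u<0$, the two terms of $f(u)$ may cancel, and we use the constraint $G'(\ell)\le1$. With (A.3) it gives $f'(u)\ge-2\varepsilon/R$, hence $uf'(u)\le2\varepsilon$. The second identity now gives $f_2u^2\le5\varepsilon$, and the first gives $f_1|u|\le C\varepsilon$.

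In either case $|u|\le C\min(\varepsilon/f_1,\sqrt\varepsilon)\le C\delta$. By (A.8), the bound for $L$ follows.

*Step 2: an error recursion for finite thresholds.* If $n/t>k_*$, then (2.2) and Lemma A.1 give $|\widehat\Lambda_t-\Lambda_t(\mathbf x_0)|\le2\sigma_{k_*}\le\varepsilon$.

Otherwise let $j_0$ be the first index with $i_{j_0}\le k_*$, so that $i_{j_0}>k_*/2$. For $j\ge j_0$ put

$$Z_j=\xi_j-L(\mathbf x_0),\qquad b_j=D(2^jt'),\qquad e_j=|Z_j-b_j|.$$

By (A.4), the range of $\Pi_j$ contains $L(\mathbf x_0)+b_j$. So $e_{j_0}\le2\sigma_{k_*/2}\le\varepsilon$, and each later projection moves its argument towards $L(\mathbf x_0)+b_j$ without passing it.

The median in (2.2) lies between $\xi_j$ and $\ell$. Thus all $Z_j$ lie in the convex hull of $Z_{j_0}$, $u$ and the $b_j$. Since $0<b_j\le AR$ by (F2), there is a constant $C_0\geq2$ with

$$|u|\le C_0\delta,\qquad Z_j\ge-C_0\delta,\qquad|Z_j|\le AR+\varepsilon.$$

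If $R\le\varepsilon$, this already gives $e_j\le C\varepsilon$. Suppose that $R>\varepsilon$, and let $s_j$ be the average of $f'$ between $b_j$ and $Z_j$. For large $n$ we have $|s_j|\le1$. By (A.3) and (2.1),

$$|G(\xi_j)-L(\mathbf x_0)-b_{j+1}|\le(1-s_j)e_j+3\varepsilon.$$

The median is 1-Lipschitz for the maximum norm, and $b_{j+1}=\operatorname{median}\{b_j,b_{j+1},0\}$. Hence

$$e_{j+1}\le\max\{e_j,\ |u|,\ (1-s_j)e_j+3\varepsilon\}.\tag{A.10}$$

*Step 3: errors do not accumulate.* Let $K\ge4C_0$ and suppose that $e_j\ge K\delta$. We claim that $s_j\ge c(f_1+\delta)$, with $c$ independent of $K$.

This is immediate if $f_1\ge1/A$. Otherwise $f_2\ge1/A$, and

$$s_j=f_1+f_2(Z_j+b_j)+o(|Z_j|+b_j).$$

Here $|Z_j|+b_j\ge e_j\ge4C_0\delta$, so

$$Z_j+b_j\ge|Z_j|+b_j-2C_0\delta\ge(|Z_j|+b_j)/2.$$

The claim follows.

By (A.9), $s_je_j\ge cK\varepsilon/4\ge3\varepsilon$ for a large fixed $K$. So (A.10) gives $e_{j+1}\le e_j$ whenever $e_j\ge K\delta$. When $e_j<K\delta$, it gives $e_{j+1}\le(2K+6)\delta$. By induction, $e_j\le(2K+6)\delta$ for all $j\geq j_0$.

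Finally, $|\Lambda_t(\mathbf x_0)-L(\mathbf x_0)-b_N|\le\varepsilon$ by (F1). No constant depends on $t$, so the theorem follows from (A.9). ∎

The next lemma verifies membership of the classes, both for the lower bounds and for the examples. Write $\mathsf d_s$ for the unit mass at $s$.

**Lemma A.3.** *Let $K\ge1$, and let $z:[K,\infty)\to(0,1]$ solve $z'=-zh(z)$ with $h(z(\tau))\ge1/(K\tau)$. Suppose that $h$ is analytic and bounded by $K$ on the complex disc of radius $1/K$ about zero. Suppose also that $F$ satisfies Assumption 1.1 and that, for $\log t\ge K$ and $\mathbf x\in\mathcal X$,*

$$\Big|\Lambda_t(\mathbf x)-L(\mathbf x)-\int z(\log t+s)\,\nu_{\mathbf x}(ds)\Big|\le Kt^{-\omega}.$$

*Here the $\nu_{\mathbf x}$ are signed measures on $[0,K]$ of total variation at most $K$, with $\nu_{\mathbf x_0}=\mu\mathsf d_0$, $\nu_{\mathbf x_0/2}=(\mu/2)\mathsf d_{\log2}$ and $|\mu|\ge1/K$.*

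*Then $F\in\mathcal F(\omega,A,t_0)$, with $D(t)=\mu z(\log t)$, $\rho=-h(0)$, and $A,t_0$ depending only on $K$. If $h'(0)\ge1$, then $F\in\mathcal F_2(\omega,A,t_0)$.*

**Proof.** The inequality $(\log z)'\le-1/(K\tau)$ gives (F2) and $z(\tau)\le(K/\tau)^{1/K}$. In particular, $h(0)\ge0$.

The origin is an equilibrium. Hence the flow maps $\varphi_s$, $0\le s\le K$, of the differential equation are analytic and uniformly bounded on a disc depending only on $K$. Set

$$\Psi(v,\mathbf x)=L(\mathbf x)+\int\varphi_s(v/\mu)\,\nu_{\mathbf x}(ds).$$

Cauchy's estimates give the coefficient bounds, and (F1) holds. Moreover, $f(v)=v-\mu\varphi_{\log2}(v/\mu)$, where

$$\varphi_s(z)=e^{-h(0)s}\Big\{z-h'(0)z^2\int_0^se^{-h(0)r}dr\Big\}+O(z^3).$$

Thus $f_1=1-2^{-h(0)}$, and $\operatorname{sign}(D)f_2\ge c$ when $h'(0)\ge1$. ∎

**Proof of Theorem 2.3.** *Step 1: a family of copulas.* Given a measurable $g:(0,1/d]\to(0,1/2]$, put $S(s)=\int_0^sg$. Let $F[g]$ be the law of $\mathbf 1-\mathbf U$, where the law of $\mathbf U$ has three parts:

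1. mass $g(s)\,ds$ at $(s,\dots,s)$, for $s\le1/d$;
2. for each $j$, mass $(1-g(s))\,ds$ on $U^{(j)}=s\le1/d$, with the other coordinates independent and uniform on $(1/d,1]$;
3. the remaining mass $(d-1)S(1/d)$, spread uniformly on $(1/d,1]^d$.

The margins are uniform. If $j_*$ indexes a largest coordinate of $\mathbf x\in[0,1]^d$, then for $t\ge d$,

$$\Lambda_t(\mathbf x)=\sum_jx_j-\sum_{j\ne j_*}tS(x_j/t).\tag{A.11}$$

For $\theta\in[0,1/5]$, let $y_\theta$ solve $y'=\theta^q-y^q$ with $y(0)=1/4$. This solution decreases to $\theta$, and

$$y_\theta(\tau)\ge y_0(\tau)=\{4^{q-1}+(q-1)\tau\}^{-1/(q-1)}.$$

Take $S(s)=sy_\theta(\tau)$, where $\tau=\log(1/s)$. Its derivative is

$$g_\theta(s)=y_\theta(\tau)+y_\theta(\tau)^q-\theta^q\in[y_\theta(\tau),1/2].$$

By (A.11), $L(\mathbf x_0)=d-(d-1)\theta$. Lemma A.3 applies with no remainder, uniformly in $\theta$, to

$$z=y_\theta-\theta,\qquad h(z)=\frac{(\theta+z)^q-\theta^q}{z},\qquad\nu_{\mathbf x}=-\sum_{j\ne j_*}x_j\mathsf d_{\log(1/x_j)}.$$

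Indeed, $h(z(\tau))\ge y_0(\tau)^{q-1}$. We obtain $\rho=-q\theta^{q-1}$, and $h'(0)=1$ when $q=2$.

Since $z$ is monotone and $z'/z\to\rho$, Assumptions 1.2 and 2.1 also hold, with $\alpha(t)=z(\log t)$ and $M(\mathbf x)=-\sum_{j\ne j_*}x_j^{1-\rho}$. For $\theta=0$ the order of the zero is $q$.

*Step 2: splicing.* We alter only the far tail, as in Hall and Welsh (1984) and Drees and Huang (1998). Let $\vartheta^q=\theta^q+\eta$, where $\theta\le1/8$ and $\eta>0$ is small. Comparison of the differential equations gives $0\le y_\vartheta-y_\theta\le\eta\tau$. Therefore

$$|g_\vartheta(s)-g_\theta(s)|\le2\eta\{1+\log(1/s)\}.$$

Let $\tilde g$ equal $g_\vartheta$ on $(0,s_n]$ and $g_\theta$ elsewhere. By (A.11), the functions $\Lambda_t$ of $F[\tilde g]$ and $F[g_\vartheta]$ differ by at most

$$C\eta\{1+\log(1/s_n)\}\,\mathbb 1\{t<1/s_n\},\qquad t\geq d.\tag{A.12}$$

In particular, these two laws have the same $L$ and the same $\rho$.

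Take $\eta=n^{-\kappa}(\log n)^{-2}$ and $s_n=n^{-1/(1+2\omega)}$, with $s_n=1/d$ if $\omega=\infty$. For large $n$, (A.12) is at most $t^{-\omega}$. Hence Lemma A.3 also applies to $F[\tilde g]$.

Since $g_\theta(s)\ge c/\{1+\log(1/s)\}$, the chi-square divergence of $F[\tilde g]$ from $F[g_\theta]$ is at most

$$\int_0^{s_n}(g_\vartheta-g_\theta)^2\Big(\frac1{g_\theta}+2d\Big)+C\Big(\int_0^{s_n}|g_\vartheta-g_\theta|\Big)^2\le C\eta^2s_n(\log n)^3\le\frac C{n\log n}.$$

The two laws are therefore indistinguishable. Their values of $L(\mathbf x_0)$ differ by $(d-1)(\vartheta-\theta)$.

*Step 3: the four claims.* For (a), take $q=2$ and $\theta=|\rho_n|/2$. The second-order parameters are $-2\theta$ and $-2\vartheta$, and

$$\sqrt\eta\ \ge\ \vartheta-\theta=\frac\eta{\vartheta+\theta}\ \ge\ \frac\eta{|\rho_n|+\sqrt\eta}\ \ge\ \frac{r_n(\rho_n)}{(\log n)^2}.$$

For (b), $\chi(t)=y_0(\log t)=1/(4+\log t)$ under $F[g_0]$. Under $F[\tilde g]$ we have $\chi(t)\ge\vartheta=n^{-\kappa/2}/\log n$ for all $t\ge1/s_n$.

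For (c), take $\theta=0$, so that $\vartheta=\eta^{1/q}\ge n^{-\kappa/q}/\log n$.

For (d), take instead $q=2$, $\theta=0$, $\eta=(\log n)^{-p-2}$ and $s_n=n^{-2}$. For $t<n^2$, the function $D$ of $F[g_\vartheta]$ satisfies $|D(t)|\ge y_0(2\log n)-\vartheta\ge c/\log n$. So (A.12) is at most $|D(t)|^p$ for large $n$. The total variation distance between the $n$-fold products of $F[\tilde g]$ and $F[g_0]$ is at most $Cns_n\to0$, and $\vartheta=(\log n)^{-1-p/2}$. ∎

**Proof of Proposition 3.1.** (a) For $x\ge0$,

$$\mathbb P(X^{(1)}>x)=e^{-\lambda x}W(x),\qquad W(x)=1+\lambda\int_0^xe^{(\lambda-1)v}dv,\qquad W'=(\lambda-1)W+1.$$

Let $x$ be the upper $1/t$ quantile, and put $y=1/W(x)\le1$ and $\tau=\log t$. Conditioning on $(V_1,V_2)$ gives

$$\chi(t)=\mathbb E\min(t,\,ye^{\lambda V_\wedge})=y\,\mathbb Ee^{\lambda V_\wedge}+O(t^{1-\zeta/\lambda}).$$

For $\lambda$ near $1$, the remainder is uniformly $O(t^{-\omega})$.

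We have $d\tau/dx=1-y$ and $dy/dx=-y(y+\lambda-1)$. Thus $y$ decreases to $\theta=(1-\lambda)_+$. As a function of $\tau$, $z=y-\theta$ solves $z'=-zh(z)$ with

$$h(z)=\frac{z+|\lambda-1|}{1-\theta-z},\qquad h(0)=\frac{|\lambda-1|}{\min(\lambda,1)},\qquad h'(0)\ge1.$$

By continuity in $\lambda$, there is a fixed time at which $c\le y\le1/2$ for all $\lambda$ near $1$. From that time on, $\tilde z=z+|\lambda-1|\ge y$ satisfies $\tilde z'\ge-2\tilde z^2$. Hence $h(z(\tau))\ge\tilde z\ge c/\tau$. By (1.2), Lemma A.3 applies uniformly, with $\mu=-\mathbb Ee^{\lambda V_\wedge}$.

(b) For large $x$, the marginal and joint exceedance probabilities are exactly $a_0e^{-x}(1+x-b_0)$ and $a_1e^{-x}(1+x-b_1)$. At the upper $1/t$ quantile $x$, put $z=1/(1+x-b_0)$. Then

$$\chi(t)=\frac{a_1}{a_0}\{1+(b_0-b_1)z\},\qquad\frac{dz}{d\tau}=-\frac{z^2}{1-z},\qquad z\sim\frac1\tau.$$

Lemma A.3 applies with no remainder, $h(z)=z/(1-z)$ and $\mu=a_1(b_1-b_0)/a_0$. ∎
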